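# TileFormer: It Is Undecidable Whether a ReLU LipsFormer Is the Identity or Nearly Attains Its Lipschitz Bound at Some Resolution

Claude

*Autonomous unpublished manuscript*

## Abstract

A LipsFormer with $L$ residual branches, each $\kappa$-Lipschitz and weighted by $1/L$, is $e^\kappa$-Lipschitz. We show that in the worst case no algorithm improves this bound, even on networks that compute the identity. Consider single-stage networks built, in any order, from convolutions, ReLU feed-forward layers, and cross-shaped or global cosine attention. For every rational $\kappa>0$ and $1<\Lambda<e^\kappa$, it is undecidable whether such a network is exactly the identity at every image resolution, or has Lipschitz constant at least $\Lambda$ at some resolution. Ten channels and a depth depending only on $\kappa,\Lambda$ suffice, with unrestricted hidden width. For $\kappa$ above an absolute constant, the result holds with twelve channels when $\kappa$ bounds products of weight norms. For GELU networks at a resolution given in binary, it is NEXP-hard to distinguish constants near $e^{-\kappa}$ from constants near $e^\kappa$.

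## 1 Introduction

Qi et al. [1] introduced LipsFormer, a vision Transformer assembled from Lipschitz modules. Their Theorem 2 bounds its Lipschitz constant by $e^\kappa$. A linear example shows that no better function of $\kappa$ exists. However, the bound ignores all cancellation between layers, so one would expect a closer inspection of the weights to do better on networks whose true constant is small.

Earlier work on this question falls into three groups. (1) *Tighter bounds.* Newhouse et al. [2] refine the LipsFormer bound by tracking individual weight norms. Other methods use activation patterns [3] or semidefinite programming [4]. (2) *Hardness.* Lipschitz constants of ReLU networks are hard to compute [3] and to approximate [5, 6]. These results do not locate the hard instances relative to the layerwise bound, so they leave room for algorithms that greatly improve it. (3) *Undecidability.* Satisfiability is undecidable for certain Transformer encoders over finite alphabets [7]. That result concerns neither real inputs nor near-identity layers.

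We construct a family of LipsFormers, called TileFormer, that encode tiling problems. At each resolution, a TileFormer is either the identity or nearly as expansive as the bound allows. Our contributions are the following.

- For ReLU networks, every computable bound valid at all resolutions comes arbitrarily close to $e^\kappa$, or exceeds it, on some identity networks. At a resolution given in binary, the same holds unconditionally for polynomial-time bounds (Theorem 1, Corollary 1).
- For large enough $\kappa$, this remains true when branches are measured by products of weight norms (Theorem 2).
- For GELU networks at a resolution given in binary, essentially the whole interval $[e^{-\kappa},e^\kappa]$ is a NEXP-hard gap (Theorem 3).

## 2 Preliminaries

An image of resolution $n=(n_1,n_2)$ is an array of $n_1n_2$ tokens in $\mathbb R^D$, with the Euclidean norm. We write $\operatorname{Lip}_n$ for the global Lipschitz constant at resolution $n$, and $\operatorname{Lip}_*=\sup_n\operatorname{Lip}_n$. Matrix norms are spectral, and $\sigma$ is ReLU unless stated otherwise.

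Fix $w\in\{1,2,\dots,\infty\}$. *Horizontal stripes* are consecutive groups of $w$ rows, the last possibly shorter. *Vertical stripes* are defined likewise. Finite $w$ gives the windows of LipsFormer-CSwin, and $w=\infty$ gives global attention. We use three types of branch, each with a weight bound $\operatorname{wt}(f)$.

- **Convolution.** A zero-padded depth-wise convolution with kernels $k_c$ is followed by a pointwise matrix $P$. Here $\operatorname{wt}(f)=\|P\|\max_c\|k_c\|_1$. We only need $3\times3$ kernels.
- **Attention.** This is one scaled cosine similarity head on horizontal or vertical stripes. We only need $W^Q=W^K=0$. After absorbing the smoothing factor into the value matrix $W$, each token receives the mean of $\nu Wx_j/\sqrt{1+\|Wx_j\|^2}$ over its stripe. Here $\operatorname{wt}(f)=\nu\|W\|$.
- **Feed-forward.** The map $x\mapsto U\sigma(Vx+b)+b'$, of any hidden width, acts on each token. Here $\operatorname{wt}(f)=\|U\|\|V\|$.

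In each case $\operatorname{Lip}_*(f)\le\operatorname{wt}(f)$. For attention, this holds because the normalization is 1-Lipschitz and stripe averaging is an orthogonal projection.

**Definition 1.** A *$\kappa$-LipsFormer* is a map
$$F=(\mathrm{id}+f_L/L)\circ\cdots\circ(\mathrm{id}+f_1/L)$$
whose branches are of these types, in any order, and satisfy $\operatorname{Lip}_*(f_\ell)\le\kappa$. It is *spectral* if $\operatorname{wt}(f_\ell)\le\kappa$ for all $\ell$.

**Lemma 1** ([1], Theorem 2). *Every $\kappa$-LipsFormer satisfies*
$$\operatorname{Lip}_*(F)\le\prod_\ell\bigl(1+\operatorname{Lip}_*(f_\ell)/L\bigr)\le e^\kappa.$$

The triangle inequality also gives $\operatorname{Lip}_n(F)\ge(1-\kappa/L)^L$ when $L>\kappa$.

Definition 1 describes one stage of [1]. Inserting zero branches, with the residual weights unchanged, restores the cyclic order of branch types used there. This changes neither $F$ nor the product in Lemma 1.

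CenterNorm can also be inserted in Theorems 1 and 2. With its gain set to make it 1-Lipschitz, it is the projection $\Pi$ onto mean-zero tokens. Put $J=\frac12(I,I,-I,-I)^\top$ and replace each branch $f$ by $JfJ^\top$, which has the same type and bounds. The network with CenterNorm after every block then computes $\Pi+J(F-\mathrm{id})J^\top$. This equals $\Pi$ if $F=\mathrm{id}$, and its Lipschitz constant is always at least that of $F$.

A *tile set* $\mathcal T$ is a finite set of unit squares whose sides carry nonnegative integer colors. It *tiles* $n$ if translated copies fill the $n_1\times n_2$ rectangle with touching sides equal and all boundary sides colored $0$. We use the following classical facts.

**Lemma 2** (see [8, 9]). *It is undecidable whether a tile set tiles some $n$. Given $\mathcal T$ and $n$ in binary, deciding whether $\mathcal T$ tiles $n$ is NEXP-hard.*

In the standard reduction, rows list successive configurations of a Turing machine, and frame tiles force the initial and accepting rows.

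## 3 A Requirement for Lipschitz Certificates

We ask only that an improved bound be correct and effective.

**Definition 2.** A *certifier* is an algorithm that reads the weights of a $\kappa$-LipsFormer $F$ and, if it halts, returns a rational number at least $\operatorname{Lip}_*(F)$. A *fixed-resolution certifier* also reads $n$ in binary and need only bound $\operatorname{Lip}_n(F)$.

We test certifiers on networks that compute the identity, where the ideal answer is $1$.

## 4 TileFormer

### 4.1 Modules

#### 4.1.1 A Switch That Needs No Clean Memory

The first module tests whether the image encodes a tiling. Since a Lipschitz constant ranges over all inputs, no channel can be assumed to start at zero. We therefore borrow channels and restore them, as in reversible and catalytic computation [10, 11, 12].

Arrange the channels in levels $0,\dots,5$:
$$x=(x_0,\dots,x_4),\qquad p,\qquad u,\qquad g,\qquad r,\qquad s\in\mathbb R^k.$$
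The channels $p,u,g,r$ are scalar. We call $Z=(x,p,u,g,r)$ the *control* and $s$ the *signal*.

A *step* is a map $\mathrm{id}+f$, where the branch $f$ is constant, or reads one level and writes to a higher one. Let $\varphi$ be a function of the levels below $j$, with one value per token. We call $\varphi$ *addable at level $j$* if, for every rational vector $v$, some sequence of steps adds $\varphi v$ to level $j$ and restores all other levels, on every input.

**Lemma 3.** *For each tile set $\mathcal T$ there is a function $\chi(Z)$, addable at level 5, with the following properties at every resolution $n$.*

1. *If $\mathcal T$ does not tile $n$, then $\chi(Z)=0$ for all real $Z$.*
2. *If $\mathcal T$ tiles $n$, then some $Z$ has $\chi(Z)>0$ at every token.*

*The number of steps is an absolute constant. Their weights are rational, independent of $n$, and computable in polynomial time.*

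The proof is in Appendix A.

#### 4.1.2 Loops

The second module turns an arbitrarily small positive value of $\chi$ into a large derivative.

**Definition 3.** A *move of gain $\lambda>1$* is a positively homogeneous map $G:\mathbb R^k\to\mathbb R^k$ with two properties.

1. Near some point, $G$ agrees with a linear map sending $e_1$ to $\lambda e_1$.
2. For each rational $h>0$, $G$ is a composition of at most $1+\log\lambda/\log(1+h)$ maps $\mathrm{id}+f$, with $f$ feed-forward and $\operatorname{Lip}(f)\le h$.

The move is *spectral* if these branches also satisfy $\operatorname{wt}(f)\le h$. A *loop* is a sequence of moves whose composition is the identity. Its gain is the product of their gains.

For example, define
$$k_\lambda(y)=\begin{cases}\lambda y,&y\ge0,\\ y/\lambda,&y<0.\end{cases}$$
Then $k_\lambda\circ k_\mu=k_{\lambda\mu}$. For $\mu\in[(1+h)^{-1},1+h]$, the branch
$$k_\mu(y)-y=(\mu-1)\sigma(y)+(1-1/\mu)\sigma(-y)$$
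has Lipschitz constant at most $h$ and weight bound at most $2h$. So for $\lambda>1$, the pair $(k_\lambda,k_{1/\lambda})$ is a loop of gain $\lambda^2$. Its first move expands positive inputs, and its second expands negative inputs. For rational $\lambda$, all weights can be chosen rational.

### 4.2 Overall Architecture

Given a loop $G_1,\dots,G_m$, TileFormer is the composition
$$G_m\circ C_m\circ\cdots\circ G_1\circ C_1,\qquad C_j(Z,s)=\bigl(Z,\ s+\chi(Z)v_j\bigr),\tag{1}$$
up to a rescaling of the channels. Each $G_j$ acts on the signal of every token.

If there is no tiling, the switches do nothing and the moves cancel. If there is one, suitable vectors $v_j$ steer the signal into the expanding region of every move.

### 4.3 Lipschitz Constant of TileFormer

**Theorem 1.** *Fix a rational $\kappa>0$ and $1<\Lambda<e^\kappa$. From a tile set $\mathcal T$ one can compute in polynomial time a ReLU $\kappa$-LipsFormer $F_{\mathcal T}$ such that, for every $n$,*
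$$\begin{aligned}\mathcal T\text{ does not tile }n&\ \Longrightarrow\ F_{\mathcal T}=\mathrm{id}\text{ at resolution }n,\\ \mathcal T\text{ tiles }n&\ \Longrightarrow\ \operatorname{Lip}_n(F_{\mathcal T})\ge\Lambda.\end{aligned}$$
*It has rational weights, ten channels, and depth depending only on $\kappa,\Lambda$.*

*From a 3-CNF formula one can likewise compute a feed-forward-only $\kappa$-LipsFormer, with a growing number of channels. It is the identity if the formula is unsatisfiable, and otherwise has constant at least $\Lambda$ on one token.*

The loop $(k_\lambda,k_{1/\lambda})$ loses a factor of two in the exponent when measured by weight norms. A three-dimensional loop removes this loss.

**Theorem 2.** *There is an absolute constant $\kappa_0$ such that, for rational $\kappa>\kappa_0$, Theorem 1 holds with spectral $\kappa$-LipsFormers. The tiling networks then have twelve channels, and a fixed set of weights, independent of the instance, are real algebraic numbers.*

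The proofs are in Appendices B and C.

**Corollary 1.** *In the setting of either theorem:*

1. *Every certifier fails to return a value below $\Lambda$ on some network that is the identity at all resolutions.*
2. *The first resolution at which $F_{\mathcal T}\ne\mathrm{id}$, when there is one, has no computable bound in terms of the network's description.*
3. *Every polynomial-time fixed-resolution certifier returns at least $\Lambda$ on some $(F,n)$ with $F=\mathrm{id}$ at resolution $n$.*
4. *Unless $\mathrm P=\mathrm{NP}$, item 3 holds already for feed-forward-only networks on one token.*

*Proof.* If item 1 failed, we could run the certifier on $F_{\mathcal T}$ alongside a search for a tiling. Exactly one of two events would occur: a value below $\Lambda$ is returned, or a tiling is found. This contradicts Lemma 2. A computable bound in item 2 would make that search finite. If item 3 failed, then $\mathrm P=\mathrm{NEXP}$, contradicting the time hierarchy theorem. If item 4 failed, the certifier would decide 3-SAT. ∎

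Proof search in a sound, effectively axiomatized theory is a certifier. Hence, for any such theory, there is an identity network for which it proves no bound on $\operatorname{Lip}_*$ below $\Lambda$.

## 5 Ablation Study

We examine the role of three ingredients. The proofs are in Appendices D and E.

**Activation.** Theorems 1 and 2 use the kink of ReLU. With GELU we still obtain an unconditional lower bound, and the gap covers essentially the whole possible range.

**Theorem 3.** *Fix rational $\kappa>0$ and $\delta>0$ with $(1+\delta)e^{-\kappa}<(1-\delta)e^\kappa$. Given a GELU $\kappa$-LipsFormer $F$ with rational weights and $n$ in binary, it is NEXP-hard to distinguish*
$$\operatorname{Lip}_n(F)\le(1+\delta)e^{-\kappa}\qquad\text{from}\qquad\operatorname{Lip}_n(F)\ge(1-\delta)e^\kappa.$$
*For feed-forward-only networks on one token, the problem is NP-hard.*

**Attention.** Undecidability disappears when attention is removed.

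**Proposition 1.** *Let $F$ have no attention branches, and let $\rho$ be the sum of its kernel radii. Put $M_t=\max_{n_1,n_2\le t}\operatorname{Lip}_n(F)$. For every integer $m\ge1$,*
$$M_{m+2\rho}\le\operatorname{Lip}_*(F)\le(1+2\rho/m)M_{m+2\rho}.$$
*For ReLU and algebraic weights, $\operatorname{Lip}_*(F)$ is therefore computable to any accuracy.*

**Size of $\kappa$.** Unless $\mathrm P=\mathrm{NP}$, the 3-CNF part of Theorem 2 needs a threshold. For small $\kappa$, the exponent can be halved to first order, and no more.

**Proposition 2.** *Fix rational $\kappa,\delta>0$ and put $\tau=e^\kappa-1-\kappa$. Consider spectral feed-forward-only ReLU $\kappa$-LipsFormers. Some polynomial-time certifier returns at most $1+\kappa/2+2\tau+\delta$ on every identity network in this class. Unless $\mathrm P=\mathrm{NP}$, none stays below a fixed $\Lambda<e^{\kappa/2}$ on all of them.*

## 6 Conclusion

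For ReLU LipsFormers, no algorithm can guarantee a resolution-independent bound better than $e^\kappa$, even on networks that compute the identity. Our results concern worst-case weights and exact real arithmetic. They say nothing about random initialization or typical trained networks, and they do not cover fixed Swin windows beyond the feed-forward-only statements. We do not prove undecidability for GELU, and our $\kappa_0$ is large and unoptimized.

## A Proof of Lemma 3

Let $\operatorname{Row}$ and $\operatorname{Col}$ denote averaging over horizontal and vertical stripes. Put
$$\phi(t)=\frac{t}{\sqrt{1+t^2}},\qquad \beta(t)=\tfrac65-\phi(t+\tfrac34)+\phi(t-\tfrac34).$$
The derivative $\phi'(t)=(1+t^2)^{-3/2}$ is positive, even, at most $1$, and decreasing in $|t|$. Hence $\beta$ is even and increasing in $|t|$. Direct evaluation gives $\beta(0)=0$, $\beta(1)>1/2$ and $\phi'(3/2)>1/6$. In particular,
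$$|q|\ge2\ \Longrightarrow\ \beta(t)+\beta(t+q)\ge\tfrac12\quad\text{for every }t.\tag{2}$$

**Closure rules.** Rational constants are addable, and so are rational linear combinations of addable functions.

Suppose $\varphi$ is addable to a scalar channel $y$. By adding $\varphi$, applying one step, and adding $-\varphi$, we see that $\sigma(\pm(y+\varphi))$ is addable at the next level.

If the next level is scalar, the same holds for $\operatorname{Row}[\phi(y+\varphi)]$ and $\operatorname{Col}[\phi(y+\varphi)]$. The middle step is then attention with $W=\pm e_{\rm out}e_y^\top$ and $\nu$ equal to the absolute value of the desired coefficient. By linearity, $\phi$ may be replaced by $\beta$.

**Local tests.** Number the tiles $1,\dots,|\mathcal T|$, and let all colors be at most $c$. For each side $d=1,\dots,4$, let $c_d$ be the piecewise linear interpolation of that side's color as a function of the tile number, constant outside the range. It is $c$-Lipschitz.

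Let $x_d^{\rm nb}$ be the channel for the opposite side at the neighbor in direction $d$. It is zero outside the image. With $K=4c+6$, define
$$q^0=K\operatorname{dist}(x_0,\{1,\dots,|\mathcal T|\}),\qquad q^d=K(x_d-c_d(x_0)),\qquad q^{4+d}=K(x_d-x_d^{\rm nb}).$$
Each test is addable at level 1 by one feed-forward or convolution step. A tiling gives an $x$ on which all nine tests vanish.

Conversely, suppose all tests have absolute value below $2$ at every token. Round $x_0$ to a tile number $t$. Then $|x_d-c_d(t)|<2(c+1)/K$. Touching colors therefore differ by less than $2(2c+3)/K=1$, and boundary colors are less than $1$. Since colors are integers, this is a tiling. Thus
$$\mathcal T\text{ does not tile }n\ \Longrightarrow\ \text{for every }x,\text{ some }|q^j|\ge2\text{ at some token}.\tag{3}$$

The indicator $\iota$ of the corner $(1,1)$ is also addable at level 1. The zero-padded convolution
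$$(\partial y)_{i,j}=y_{i,j}-y_{i-1,j}-y_{i,j-1}+y_{i-1,j-1}$$
satisfies $\partial\mathbf 1=\iota$. So we add $1$ to $x_0$, add $v\,\partial x_0$ to $p$, subtract $1$ from $x_0$, and subtract $v\,\partial x_0$ from $p$.

**The switch.** Define
$$\begin{aligned}
E&=\operatorname{Row}\Bigl[\phi(p+\iota/12)-\phi(p)-\beta(p)-\sum_{j=0}^8\beta(p+q^j)\Bigr],\\
\Delta&=\operatorname{Col}\bigl[\phi(u+E)-\phi(u)-\beta(u)\bigr],\\
a&=\sigma(g+\Delta),\qquad b=\sigma(-g),\\
\chi&=\sigma(r+a+b)-\sigma(r+a)-\sigma(r+b)+\sigma(r).
\end{aligned}$$
By the closure rules, these four lines are addable at levels $2,3,4,5$ respectively. The number of steps is an absolute constant, and the weights are as claimed.

**No tiling.** Fix any $Z$. Let $R$ be a horizontal stripe containing a token given by (3), and let $R_1$ be the one containing the corner. By (2),
$$E\le\frac{\mathbf 1_{R_1}}{12|R_1|}-\frac{\mathbf 1_R}{2|R|}.$$
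Since $\phi$ is increasing and 1-Lipschitz,
$$\phi(u+E)-\phi(u)-\beta(u)\le\frac{\mathbf 1_{R_1}}{12|R_1|}+\Bigl[\phi\Bigl(u-\frac{\mathbf 1_R}{2|R|}\Bigr)-\phi(u)-\beta(u)\Bigr].$$
The bracket is nonpositive everywhere. On $R$ it is at most $-1/(12|R|)$: use $\beta(u)\ge1/2$ if $|u|\ge1$, and $\phi'(3/2)>1/6$ otherwise.

Every vertical stripe $S$ satisfies $|R_1\cap S|/|R_1|=|R\cap S|/|R|$. Averaging over $S$ therefore gives $\Delta\le0$. Now $a=0$ wherever $g\le0$, and $b=0$ wherever $g\ge0$. In both cases $\chi=0$.

**A tiling.** Let $x$ encode it and take $p=u=0$. Then $E=\phi(1/12)\mathbf 1_{R_1}/|R_1|$, so $\Delta>0$ at every token. Since $\Delta$ does not depend on $g$ or $r$, we may take $g=r=-\Delta/2$. This gives $a=b=\Delta/2$ and $\chi=\Delta/2>0$. ∎

## B Proof of Theorem 1

Let $G_1,\dots,G_m$ be any loop whose gain $\Lambda'$ lies in $[\Lambda,e^\kappa)$. For Theorem 1 we take $(k_\lambda,k_{1/\lambda})$ with a suitable rational $\lambda$.

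**Choosing the translations.** Choose rational points $z_j$ near which $G_j$ is linear as in Definition 3. Define
$$\tilde z_1=z_1,\qquad \tilde z_{j+1}=z_{j+1}+\theta G_j(\tilde z_j).$$
Fix a rational $\theta>0$ small enough that every $\tilde z_j$ lies in the corresponding open neighborhood. Use $v_j=\theta^{-j}z_j$ in (1).

If $\mathcal T$ does not tile $n$, every $C_j$ is the identity, and so is (1).

Otherwise fix $Z$ as in Lemma 3, choose a token, and start its signal at $0$. Every switch sees the same $Z$, and hence the same value $\chi>0$ at that token. By induction and homogeneity, the input to $G_j$ is $\chi\theta^{-j}\tilde z_j$. Near that point, $G_j$ is linear and multiplies $e_1$ by its gain. So the derivative of the output signal with respect to the input signal sends $e_1$ to $\Lambda'e_1$.

**Meeting the branch bound.** Put $h=\kappa/L$ and decompose the moves as in Definition 3. Including the switches, the number of blocks is at most
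$$\frac{\log\Lambda'}{\log(1+\kappa/L)}+O(m).$$
Since $\log\Lambda'<\kappa$, this is at most $L$ for a large $L$ independent of $\mathcal T$. Pad with zero branches.

Finally, conjugate every block by the map that multiplies level $j$ by $\eta^j$, where $0<\eta<1$. The blocks of the moves keep their bounds. A step from level $j$ to level $j'>j$ keeps its type, and its weight bound is multiplied by $\eta^{j'-j}\le\eta$. For attention, this replaces $(W,\nu)$ by $(\eta^{-j}W,\eta^{j'}\nu)$. Constant steps have weight bound zero.

A rational $\eta$ of polynomial bit length thus makes every step's weight bound at most $h$. Conjugation preserves both the identity map and the signal derivative. This proves the tiling statement.

**Formulas.** We may assume that no clause repeats a variable. Give level 0 one channel per variable, represent literals by $x_t$ or $1-x_t$, and put
$$\omega(x)=\sum_t\operatorname{dist}(x_t,\{0,1\})+\sum_{\text{clauses}}\sigma(1-\text{sum of the clause's literals}).\tag{4}$$
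A satisfying assignment has $\omega=0$. If the formula is unsatisfiable, rounding any $x$ falsifies some clause. That clause's literal sum is at most the first sum in (4), so $\omega\ge1$ everywhere.

The function $\Delta=1-\omega$ is addable at level 3 by one feed-forward step. Define $a,b,\chi$ from it as in Appendix A and repeat the argument above. ∎

## C Proof of Theorem 2

Appendix B bounds the switch steps by their weight norms. It therefore suffices to construct spectral loops in $\mathbb R^3$ whose gains are dense in a half-line. All parameters below are real algebraic.

**Orthogonal moves.** Take an orthonormal basis $u_1,u_2,u_3$ and $\lambda>1$. Choose multipliers $\lambda_j\in[1/\lambda,\lambda]$, with $\lambda_j=\lambda$ whenever $\langle u_j,e_1\rangle\ne0$. Define
$$G(s)=s+\sum_j(\lambda_j-1)\,\sigma(\langle u_j,s\rangle)\,u_j.$$
Near $u_1+u_2+u_3$, this map is linear and sends $e_1$ to $\lambda e_1$. It is the $N$-fold iterate of the same map with multipliers $\lambda_j^{1/N}$. The branch of that map has orthogonal $V$ and $\|U\|\le\lambda^{1/N}-1$. So $G$ is a spectral move of gain $\lambda$.

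Let $\mathcal M$ be the set of compositions of such moves. Let $\mathcal M^*$ be the set of maps with a positive multiple in $\mathcal M$. By homogeneity, $\mathcal M^*$ is closed under composition. We record two kinds of elements.

1. The bases $(e_1,e_2,e_3)$ and $(-e_1,-e_2,-e_3)$ together give $\operatorname{diag}(\mu,\mu',\mu')\in\mathcal M$, for $\mu>1$ and $\mu'\in[1/\mu,\mu]$. The total gain is $\mu^2$. In particular $A=\operatorname{diag}(2,1,1)\in\mathcal M$.
2. For a unit vector $v$, let $K_{v,\lambda}$ apply $k_\lambda$ to the coordinate along $v$ and fix $v^\perp$. For $\lambda>1$, the bases $(v,u_2,u_3)$ and $(v,-u_2,-u_3)$, with all multipliers $\lambda$, give $\lambda K_{v,\lambda}$. Also $K_{v,1/\lambda}=K_{-v,\lambda}$. So all these maps lie in $\mathcal M^*$.

**Three kinks make a linear shear.** For rational $a,b>0$, put
$$S_{a,b}=\begin{pmatrix}1+b&-b/a\\ab&1-b\end{pmatrix}\oplus1.$$
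We claim that $A^2S_{a,b}\in\mathcal M^*$. For $j=0,1,2$, set
$$\ell_j=(2^j,a,0),\qquad m_j=(-2^j,a,0),\qquad \gamma_j=\frac{a^2-4^j}{a^2+4^j}.$$
Let $v_j$ be the unit vector along $m_j-\gamma_j\ell_j$, which is orthogonal to $\ell_j$ and $e_3$. In coordinates $(t,y,z)$ for the basis $(\ell_j,m_j,e_3)$, the map $K_{v_j,\lambda}$ is
$$(t,y,z)\mapsto\bigl(t-\gamma_j(k_\lambda(y)-y),\ k_\lambda(y),\ z\bigr).$$
The matrix $A$ carries each of these bases to the next. For $\xi,\zeta>1$, consider
$$K_{v_2,\zeta}\circ A\circ K_{v_1,1/(\xi\zeta)}\circ A\circ K_{v_0,\xi}.\tag{5}$$
A positive coordinate $y$ becomes $\xi y$, then $y/\zeta$, then $y$. For negative $y$, the factors are inverted. So from the first basis to the last, (5) sends $(t,y,z)$ to $(t-c_\pm y,y,z)$, where $\pm$ is the sign of $y$ and
$$c_\pm=d_1(\xi^{\pm1}-1)+d_2(\zeta^{\mp1}-1),\qquad d_1=\gamma_0-\gamma_1>0,\quad d_2=\gamma_1-\gamma_2>0.$$

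Determine $\zeta$ from $\xi$ by $d_1(\xi-1/\xi)=d_2(\zeta-1/\zeta)$. Then
$$c_+=c_-=\tfrac12d_1(\xi+1/\xi-2)+\tfrac12d_2(\zeta+1/\zeta-2).$$
This value increases continuously from $0$ to $\infty$ with $\xi$, so it equals $2b$ for a unique pair $(\xi,\zeta)$. As the unique solution of a rational semialgebraic system, that pair is algebraic.

In the first basis, $y=(s_2/a-s_1)/2$, so the map $s\mapsto s-2by\,\ell_0$ is $S_{a,b}$. Hence (5) equals $A^2S_{a,b}$, which proves the claim.

**Two shears exchange axes.** On the first two coordinates,
$$(A^2S_{1/4,\,4/5})(A^2S_{6,\,3/5})=\frac1{25}\begin{pmatrix}36&-64\\1&1\end{pmatrix}\begin{pmatrix}32&-2\\18&2\end{pmatrix}=\begin{pmatrix}0&-8\\2&0\end{pmatrix}.$$
Thus $\mathcal M^*$ contains a matrix of positive determinant that exchanges axes 1 and 2 and preserves axis 3. By symmetry, it contains one that exchanges axes 1 and 3. A positive multiple $Q$ of their product lies in $\mathcal M$, permutes the three axes cyclically, and has $\det Q>0$. Fix a representation of $Q$ by moves, with total gain $\Gamma$.

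**Closing the loop.** Put $\mu'=(\mu\det Q)^{-1/2}$. For all rational $\mu$ above some $\mu_0>1$, we have $\mu'\in[1/\mu,\mu]$. The matrix $B=\operatorname{diag}(\mu,\mu',\mu')Q$ then lies in $\mathcal M$, permutes the axes cyclically, and has determinant $1$. Therefore $B^3=I$.

This is a spectral loop of gain $(\mu^2\Gamma)^3$. These gains are dense in $[e^{\kappa_0},\infty)$, where $\kappa_0=3\log(\mu_0^2\Gamma)$. For $\kappa>\kappa_0$, one of them lies in $[\Lambda,e^\kappa)$, and Appendix B applies. ∎

## D Proof of Theorem 3

Let $\sigma_M(y)=\operatorname{GELU}(My)/M$. We use four elementary facts:

- $\sigma_M(y)-\sigma_M(-y)=y$.
- $|\sigma_M-\operatorname{ReLU}|\le1/M$.
- $|\sigma_M'|\le2$.
- As $M\to\infty$, $\sigma_M'\to\mathbf 1_{y>0}$ uniformly outside any neighborhood of $0$.

**A drift.** Use the levels $x,p,u,s$, with $s$ scalar. Given $\mathcal T$ and $n$, put $N=n_1n_2$ and, in the notation of Appendix A,
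$$E'=4N\operatorname{Row}\Bigl[\beta(p)+\sum_j\beta(p+q^j)\Bigr],\qquad \omega=2N\operatorname{Col}\bigl[\beta(u)+\beta(u+E')\bigr].$$
The function $\omega$ is addable to $s$, and a tiling gives a control with $\omega=0$. If there is no tiling, (2) and (3) give $E'\ge2$ on some horizontal stripe. Every vertical stripe meets it, so (2) gives $\omega\ge1$ at every token. For formulas, use (4) instead.

Now replace each ReLU by $\sigma_M$. For any fixed $\varepsilon'>0$, an $M$ of polynomial bit length changes $\omega$ uniformly by at most $\varepsilon'$. The control is still restored exactly.

**A window.** Fix a small rational $\varepsilon>0$. There is a GELU branch $\psi:\mathbb R\to\mathbb R$ with $\psi(0)=0$, $|\psi|\le4$, and
$$-\varepsilon\le\psi'\le1+\varepsilon,\qquad \psi'\ge1-\varepsilon\text{ on }[-1,1],\qquad |\psi'|\le\varepsilon\text{ outside }[-4,4].$$
To construct it, put $t_j=2+j/k$ and
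$$\psi(y)=\frac1k\sum_{j=1}^k\bigl[\sigma_{M'}(y+t_j)-\sigma_{M'}(y-t_j)-t_j\bigr].$$
At most one of the points $\pm t_j$ is within $1/(3k)$ of $y$. So for large $M'$, the derivative $\psi'(y)$ is uniformly within $O(1/k)$ of $\#\{j:|y|<t_j\}/k$. A large $k$ gives the claim.

**The network.** Put $\kappa'=\kappa/(1+3\varepsilon)$ and $h=\kappa'/m\le1/2$. Use $m$ feed-forward blocks
$$(Z,s)\mapsto\bigl((1-h)Z,\ (1-h)s+2hc_\ell\,\psi(s/c_\ell)\bigr),\qquad c_\ell=(1-h)^\ell,\quad 0\le\ell<m.$$
Each differs from the identity by an $h(1+2\varepsilon)$-Lipschitz map. In the coordinates $(\tilde Z,\tilde s)=(Z,s)/c_\ell$, the control is constant and
$$\tilde s\mapsto\tilde s+\frac{2h}{1-h}\psi(\tilde s).$$
Together these blocks move $\tilde s$ by at most $16\kappa$.

Split the blocks into $T$ equal rounds. Before each round, add $K\omega(\tilde Z)$ to $\tilde s$, where $K=18+32\kappa$. The steps that do so are conjugated by the current scalar $c_\ell$, which preserves their type. The depth is $L=m+O(T)$, so $h(1+2\varepsilon)\le\kappa/L$ for large $m$.

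The Jacobian is block triangular. Its control block is $(1-h)^mI$, of norm at most $e^{-\kappa'}$. Its signal block is diagonal, with entries
$$\prod_\ell\bigl(1-h+2h\psi'(\tilde s_\ell)\bigr).\tag{6}$$
Rescale the levels as in Appendix B. This preserves both diagonal blocks and multiplies the norm of the remaining block by at most $\eta$. Before rescaling, that norm is uniformly at most exponential in a polynomial of the instance length. So an $\eta$ of polynomial bit length makes it at most $\varepsilon$, and also brings every step within the branch bound.

**Negative instances.** With $\varepsilon'\le1/2$, each drift adds at least $9+16\kappa$. Each token therefore visits $[-4,4]$ in at most one round. The factors in (6) are positive, so
$$\operatorname{Lip}_n(F)\le\exp\bigl(-\kappa'(1-2\varepsilon-2/T)\bigr)+\varepsilon.$$

**Positive instances.** Take a control with $|\omega|\le\varepsilon'$ and start at $s=0$. Since $|\psi(y)|\le2|y|$, we have $|\tilde s|\le TKe^{8\kappa}\varepsilon'$ throughout. Choose $\varepsilon'$ so that this is at most $1$. Then (6) gives
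$$\operatorname{Lip}_n(F)\ge(1+h-2h\varepsilon)^m.$$

Choosing $\varepsilon$ small, then $T$ large, then $m$ large proves the theorem. ∎

## E Proofs of Propositions 1 and 2

**Proposition 1.** The lower bound is immediate. For the upper bound, cut the image along a grid of $m\times m$ cells. Enlarge each cell by $\rho$ on every side and intersect it with the image, obtaining a rectangle $B$. On the cell, the output of $F$ equals its output on the crop $B$, because the cut influences only tokens within distance $\rho$. Hence
$$\|F(X)-F(Y)\|^2\le M_{m+2\rho}^2\sum_B\|(X-Y)|_B\|^2.$$
Averaged over the $m^2$ shifts of the grid, each token lies in at most $(1+2\rho/m)^2$ rectangles. This proves the inequality. For ReLU, $F$ is semialgebraic at each resolution, so each $M_t$ is computable by quantifier elimination. ∎

**Proposition 2.** The network acts on each token separately, so consider one token. Put $M=\frac1{2L}\sum_\ell U_\ell V_\ell$. For any $x,y$,
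$$F(x)-F(y)=\prod_\ell(I+U_\ell D_\ell V_\ell/L)\,(x-y),$$
where each $D_\ell$ is diagonal with entries in $[0,1]$. In the expanded product, the terms of order at least two have total norm at most $\tau$. Since $\|D_\ell-I/2\|\le1/2$,
$$\operatorname{Lip}(F)\le1+\|M\|+\kappa/2+\tau.$$
The certifier returns this quantity, rounded up by at most $\delta$.

Suppose $F=\mathrm{id}$. Its bias-free version $F_0(x)=\lim_{t\to\infty}F(tx)/t$ is then also the identity. After $\ell$ blocks of $F_0$, the state is within $((1+\kappa/L)^\ell-1)\|x\|$ of $x$. Summing these errors gives
$$\Bigl\|\frac1L\sum_\ell U_\ell\sigma(V_\ell x)\Bigr\|\le\tau\|x\|.$$
Apply this to $x$ and $-x$ and subtract. The result is $\|M\|\le\tau$, which proves the first claim.

For the second, apply Theorem 1 with $\kappa/2$. By Section 4.1.2 and Appendix B, the resulting networks have $\operatorname{wt}(f_\ell)\le\kappa$. ∎

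## F Comparison with Existing Works

The closest results are those of Jordan and Dimakis [5] and Froese et al. [6], who prove that Lipschitz constants of general ReLU networks are hard to approximate. Such hardness is compatible with both alternatives lying far below the layerwise bound. Our larger alternative is arbitrarily close to that bound, so it cannot be raised further. Our lower bounds for networks with convolution and attention also need no complexity assumption.

Tiling reductions for Transformers appear in Sälzer et al. [7]. Behavior that changes at an uncomputable system size is familiar from Cubitt et al. [13]. Here the reduction must be exact on all real inputs while using almost none of the Lipschitz bound.

Uncomputation is due to Bennett [10]. Cancelling unknown register contents by a four-term identity follows Ben-Or and Cleve [11] and Buhrman et al. [12].

Scaman and Virmaux [3] relax the Lipschitz problem by letting different layers choose their activation patterns independently. TileFormer turns the gap of that relaxation on a loop into an undecidable promise problem.
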